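# Dynamic unsplittable flows from few origins: constant congestion with few path changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rounding of fractional solutions of the dynamic unsplittable flow problem, in which each commodity uses one path per time step and pays for every change of path. For a single time step, a flow with few origins can be made unsplittable at constant congestion. We show that this remains possible over any horizon while losing only a factor $O(\log^2|K|)$ in the number of path changes, where $|K|$ is the number of commodities. The graph and its evolution are arbitrary. For one origin, unit demands and free initial paths, the congestion is 2. This value is a sharp threshold: on unit capacities with congestion below 2, the worst-case integrality gap is exactly $|K|$, and approximating the optimum within a smaller factor is NP-hard. The same technique gives an online method for one origin and unit demands, with congestion 2 and $O(\log^2|K|)$ expected path changes per move of a destination.

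## 1. Introduction

An unsplittable flow sends the whole demand of each commodity along one path of a capacitated graph. Its congestion is the largest ratio between the load of an arc and its capacity. In the dynamic version of the problem, the arcs and the endpoints of the commodities vary over time, and a penalty is charged whenever a commodity changes its path.

Lamothe et al. (2023) solve this problem by heuristically rounding a linear relaxation. Their commodities share a few origins, which they use to compute the relaxation faster. In the static problem, a common origin has a stronger consequence: every fractional flow can be rounded while adding at most one largest demand to each arc (Dinitz et al., 1999). Applied separately at each time step, however, this rounding may change every path at every step. We therefore ask the following question. *When there are few origins, can a dynamic flow be made unsplittable at constant congestion while nearly preserving its number of path changes?*

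The answer is positive, and comes with three contributions.

- We round any solution of the relaxation with a loss of $O(\log^2|K|)$ in path changes. If the solution respects the capacities and every demand fits on every allowed arc, the congestion is at most $4\sigma+4$ for $\sigma$ origins. It is 2 for one origin, unit demands and free initial paths. No bound depends on the graph or on the horizon.
- We give a method that sees only one time step at a time. For one origin and unit demands in a fixed network, it has congestion 2. Its expected path-change ratio, the quality measure of Lamothe et al., is $O(\log^2|K|)$.
- We show that the rounding guarantee fails with congestion below 2, with a purely additive overflow, or with commodity-dependent penalties.

Section 2 reviews earlier work and Section 3 states the guarantees. Section 4 develops the repair scheme behind them, and Section 5 derives the two methods from it. Section 6 gives the negative results and Section 7 concludes. Three longer proofs are in the appendices.

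## 2. Related work

The path-sequence formulation is due to Gamvros and Raghavan (2012). Lamothe et al. (2023) gave polynomial pricing schemes for it, and an equally strong arc-path formulation. To our knowledge, the best guarantee available for rounding it comes from Raghavan and Thompson (1987). Drawing one path-sequence per commodity preserves the expected number of path changes, with congestion $O(\log(|E||T|)/\log\log(|E||T|))$ for $|E|$ arcs and $|T|$ time steps. For one origin and one time step, Kumar and Swamy (2026) combine an additive overflow of a constant number of largest demands with a constant loss in arc costs. Path changes couple different time steps and are not covered by such results.

Rerouting has also been studied online. Awerbuch et al. (2001) obtain logarithmic congestion with logarithmically many reroutings per call in general networks. Gupta et al. (2014) and Krishnaswamy et al. (2023) obtain constant congestion for flows with a common endpoint. Their commodities never leave, and their rerouting cost is counted arc by arc, so the bounds grow with the lengths of the paths.

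With departures, constant congestion and few reroutings are known for assignment problems, where the paths have two arcs (Westbrook, 2000; Brodal and Fagerberg, 1999). For edge orientations the bounds are now far below logarithmic (Hiken and Wein, 2026; Domingues et al., 2026), although they cannot be constant (Dhulipala and Gowda, 2026). In a general network, the only bound we know at constant congestion is polynomial and comes from the rebuilding technique of Bentley and Saxe (1980). For instance, one can route the recently moved commodities in a second copy of the capacities and rebuild everything after $\sqrt{|K|}$ moves. This gives congestion 2 with $O(\sqrt{|K|})$ path changes per move, which we reduce to $O(\log^2|K|)$.

Several of our ingredients are classical. Proposition 4 is a capacitated form of the path exchange behind the linkage theorem of Pym (1969); see also Conforti et al. (2003). The count in Proposition 5 follows the sampling argument of Karger et al. (1995). Spending a little slack at each level of a hierarchy is familiar from list labeling (Itai et al., 1981), and the demand classes of Appendix A follow Kolliopoulos and Stein (2001). The new ingredient is a coupling of two routings. Each of them discards commodities at random, but no commodity is ever discarded by both.

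## 3. Formulation and guarantees

We use the following notation.

- $G=(V,E)$ is a directed graph and $T=\{1,\dots,|T|\}$ is the set of time steps. Arc $e$ has capacity $c_{et}$ at step $t$, and it is allowed at that step if $c_{et}>0$.
- Commodity $k\in K$ has origin $O^k_t$, destination $D^k_t$ and demand $d^k>0$. It may have an imposed initial path $p^k_0$. Paths are simple, and a commodity whose endpoints coincide uses the empty path.
- $d_{\max}$ is the largest demand, $\sigma$ is the largest number of distinct origins at one step, and $h=\max\{1,\lceil\log_2|K|\rceil\}$.

The positive results extend to undirected graphs. It suffices to replace each edge $uv$ by a new arc $yz$ of the same capacity and uncapacitated arcs $uy$, $vy$, $zu$, $zv$.

### 3.1 The path-sequence formulation

A path-sequence $s=(p_1,\dots,p_{|T|})$ gives commodity $k$ a valid path at each step. Let $n^k_s$ be its number of path changes, including a change from $p^k_0$ to $p_1$ if an initial path is imposed. A *fractional solution* $x$ gives each commodity a probability distribution $(x^k_s)_s$ over its path-sequences, listed by its nonzero entries. Its number of path changes and its loads are

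$$N(x)=\sum_{k}\sum_s n^k_s\,x^k_s,\qquad f_{et}(x)=\sum_k\ \sum_{s:\,e\in p_t} d^k x^k_s .$$

An *integer solution* gives each commodity a single path-sequence.

### 3.2 Rounding guarantees

**Proposition 1.** *Assume one fixed origin, unit demands, integer capacities and no initial paths. Given a fractional solution $x$ with $f(x)\le c$, a randomized polynomial algorithm returns an integer solution $\hat x$ such that*

$$f(\hat x)\le 2c\ \text{ always},\qquad \mathbb E[N(\hat x)]\le(16h^2+1)\,N(x).$$

**Proposition 2.** *Fix $\varepsilon>0$ and consider any instance, with or without initial paths. Given a fractional solution $x$, a randomized polynomial algorithm returns an integer solution $\hat x$ that always satisfies*

$$f_{et}(\hat x)\le 2(1+\varepsilon)f_{et}(x)+2(1+1/\varepsilon)\,\sigma\, d_{\max}\quad\text{for all } e,t,$$

*and such that $\mathbb E[N(\hat x)]\le(64h^2+7)\,N(x)$.*

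The proofs are in Section 5.1 and Appendix A. If $f(x)\le c$ and every allowed arc has capacity at least $d_{\max}$, taking $\varepsilon=1$ gives congestion $4\sigma+4$.

One can minimize $N(x)$ subject to $f(x)\le c$ in polynomial time, using the ellipsoid method and the pricing schemes of Lamothe et al. (2023). Both propositions thus yield bicriteria approximation algorithms. They control the load of each arc, and do not approximate the cumulated-overflow objective of that paper.

### 3.3 A guarantee without lookahead

Suppose that the time steps are revealed one by one, starting from a step 0 at which the initial paths are used. An *event* is either the move of one destination or the loss of one unit of capacity on one arc. Let $\Delta$ be the total number of events.

**Proposition 3.** *Assume one fixed origin, unit demands and integer capacities. Suppose that the initial paths respect the capacities of step 0, and that each step taken alone can be routed within its capacities. A randomized online algorithm always keeps the loads at most $2c_{et}$. On every instance fixed in advance, it makes at most $(8h^2+1)\Delta$ path changes in expectation.*

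The proof is in Section 5.2.

## 4. A repair scheme with two layers

In this section, all commodities have unit demand and the same origin $O$, and the capacities $c$ are integers. A *routing* of a set of commodities gives each of them a path, with total load at most $c$. A set that has a routing is *routable*.

### 4.1 Inserting one commodity

An ordinary augmenting path may modify the paths of all commodities. We can instead freeze most of the paths, provided that one frozen commodity may be evicted.

**Proposition 4.** *Let $F$ and $W$ be disjoint sets of commodities, given with a routing of $F\cup W$. Let $k\notin F\cup W$ be such that $W\cup\{k\}$ is routable. In polynomial time, one can find $F'\subseteq F$ with $|F\setminus F'|\le1$ and a routing of $F'\cup W\cup\{k\}$ in which the commodities of $F'$ keep their paths.*

*Proof.* Let $g$ and $\varphi$ be the load vectors of $W$ and $F$, so that $g+\varphi\le c$. Let $g^*$ be the load vector of a routing of $W\cup\{k\}$. The difference $g^*-g$ is a unit flow from $O$ to the destination of $k$ in the residual graph of $g$ for the capacities $c$. This residual graph, which ignores $F$, therefore contains a simple path $Q$ between these two nodes.

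For a path $P$, let $\chi(P)$ equal $1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. Call a forward arc $e$ of $Q$ *blocked* if $g_e+\varphi_e=c_e$. By integrality, every other forward arc of $Q$ has a full unit of free capacity.

If no arc is blocked, set $F'=F$ and $g'=g+\chi(Q)$. Then $g'+\varphi\le c$.

Otherwise, let $e$ be the last blocked arc of $Q$, and let $Q'$ be the part of $Q$ after $e$. Since $e$ is a forward residual arc, $g_e<c_e$. Hence the path $P$ of some $k'\in F$ uses $e$. Let $P'$ be the part of $P$ up to and including $e$, and set

$$F'=F\setminus\{k'\},\qquad g'=g+\chi(P')+\chi(Q').$$

As $\chi(P')\le\chi(P)$ and $Q'$ has no blocked arc,

$$g'+\varphi-\chi(P)\ \le\ g+\varphi+\chi(Q')\ \le\ c .$$

In both cases $g'\ge0$, because $g\ge1$ on the backward arcs of $Q$. Moreover, $g'$ is an integer flow from $O$ that meets the demands of $W\cup\{k\}$. Decomposing it into paths and discarding its cycles completes the routing. ∎

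### 4.2 Stopping the evictions at random

The evicted commodity must be inserted in turn, which may start a long chain of evictions. The chain is short if a random set of commodities no longer needs to be routed.

**Proposition 5.** *Let $B$ be a routable set, given with a routing of a subset $A$. There is a deterministic polynomial procedure that, for any $Z\subseteq B$, returns a routing of $B\setminus Z$. If $Z$ contains each element of $B$ independently with probability $\theta>0$, the expected number of commodities that receive a new path is at most $|B\setminus A|/\theta$.*

*Proof.* Start with the frozen set $F=A$, the working set $W=\emptyset$ and the waiting set $U=B\setminus A$. While $U$ is not empty, remove its first element $k$ and *examine* it:

- if $k\in Z$, discard it;
- otherwise apply Proposition 4, add $k$ to $W$, and move the evicted commodity, if any, from $F$ to $U$.

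Proposition 4 applies because $W\cup\{k\}\subseteq B$. An examined commodity never returns to $F$ or $U$, so the loop ends after at most $|B|$ examinations. We then delete the paths of $F\cap Z$. The result is a routing of $B\setminus Z$ in which only the commodities of $W$ have new paths.

An examination never increases $|U|$, and a discard decreases it. There are thus at most $|B\setminus A|$ discards. Whether a $j$-th examination occurs, and which commodity it concerns, depends only on earlier membership tests, which concern other commodities. Given that it occurs, it is therefore a discard with probability $\theta$. Summing over $j$, the number $X$ of examinations satisfies $\theta\,\mathbb E[X]\le|B\setminus A|$. Finally, $|W|\le X$. ∎

### 4.3 Two layers that never discard the same commodity

A *snapshot* $v$ consists of integer capacities $c_v$ and a set $A_v\subseteq K$ with destinations $D^k_v$, such that $A_v$ is routable. It is *complete* if $A_v=K$. We measure the change from a snapshot $u$ to a snapshot $v$ by

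$$\delta(u,v)=\big|\{k\in A_v:\ k\notin A_u\text{ or }D^k_u\ne D^k_v\}\big|+\sum_e\max\{0,\ c_u(e)-c_v(e)\}.$$

Each of the two terms satisfies the triangle inequality, and hence so does $\delta$.

**Proposition 6.** *Consider an ordered forest of snapshots, with $r$ trees of depth at most $h$ and a routing given at each root. Let $\pi(v)$ be the parent of $v$. A randomized polynomial algorithm gives a path to every commodity of every snapshot, with the following properties.*

1. *At each snapshot $v$, the loads are always at most $2c_v$.*
2. *The roots keep their routings. The paths at $v$ depend only on $v$, its ancestors and random choices made at the start.*
3. *Along any fixed list of complete snapshots taken in preorder, with repetitions allowed, the expected number of path changes is at most*

$$(r-1)|K|+8h\sum_{v\text{ not a root}}\delta(\pi(v),v).$$

*Proof.* **Labels.** Independently for each commodity, draw $\ell_1(k)$ uniformly in $\{1,\dots,2h\}$ and set $\ell_2(k)=2h+1-\ell_1(k)$. We build two layers, indexed by $a\in\{1,2\}$. At a snapshot $v$ of depth $i$, layer $a$ is a routing, within $c_v$, of

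$$\{k\in A_v:\ \ell_a(k)>i\}.$$

At a root, both layers equal the given routing.

**Construction of a layer.** Let $v$ have depth $i\ge1$ and parent $u$, and put $B=\{k\in A_v:\ell_a(k)\ge i\}$. Start from layer $a$ at $u$. Delete the paths of the commodities that are absent from $v$ or whose destination has changed. Then, while some arc exceeds $c_v$, delete a path through it, chosen by a fixed rule.

Each of these last deletions lowers the total excess, which is initially at most $\sum_e\max\{0,c_u(e)-c_v(e)\}$. We are left with a routing of some $A\subseteq B$ such that $|B\setminus A|\le\delta(u,v)$. Layer $a$ at $v$ is obtained by applying Proposition 5 with $Z=\{k\in B:\ell_a(k)=i\}$.

**Cost of a layer.** By induction, layer $a$ at depth $i-1$ is determined by the sets $\{k:\ell_a(k)=j\}$ for $j<i$. In particular, it never consults the other layer. Conditionally on these sets, $A$, $B$ and the routing of $A$ are fixed, while the labels $\ell_a$ on $B$ are independent and uniform in $\{i,\dots,2h\}$. Proposition 5 thus applies with $\theta=1/(2h-i+1)\ge 1/(2h)$. The layer creates at most $2h\,\delta(u,v)$ new paths in expectation.

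**Output.** For each $k$, exactly one index $a$ satisfies $\ell_a(k)>h$. Since all depths are at most $h$, this layer routes $k$ at every snapshot containing $k$. We give $k$ its path in this layer. Each layer respects $c_v$, which proves property 1. Property 2 holds by construction.

**Number of path changes.** Say that $k\in A_v$ is *modified* at a non-root $v$ if it is absent from $\pi(v)$ or has another path there. A modified commodity has received a new path in one of the two layers. In expectation, at most $4h\,\delta(\pi(v),v)$ commodities are therefore modified at $v$.

Consider two consecutive snapshots of the list that lie in the same tree, with lowest common ancestor $w$. If $k$ is modified nowhere on the two branches that descend from $w$ to them, then at both snapshots it uses its path at $w$. Each path change can thus be charged to a modification at some $v$ whose subtree contains exactly one of the two snapshots.

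A subtree is contiguous in preorder, so each modification is charged at most twice. The list passes from one tree to another at most $r-1$ times, and each passage costs at most $|K|$. This proves property 3. ∎

*Remark.* On arcs of large capacity, the factor 2 can be made unlikely. For $0<\varepsilon\le1$, use $h'=\lceil h/\varepsilon\rceil$ in place of $h$ in the labels and in the output rule. This multiplies the bound on path changes by at most $2/\varepsilon$. Given the history of a layer, each of its paths is output independently with probability at most $h'/(2h'-h)\le(1+\varepsilon)/2$. By Hoeffding's inequality, a given arc of capacity $c$ then carries more than $(1+2\varepsilon)c$ with probability at most $2\exp(-\varepsilon^2c/2)$.

## 5. From the repair scheme to resolution methods

Both methods apply Proposition 6, and they differ only in the forest they use.

### 5.1 The multi time step method

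*Proof of Proposition 1.* Let $\nu_t$ be the fractional number of path changes that $x$ makes between steps $t$ and $t+1$. For an interval $I=[a,b]$ of steps, put $\nu(I)=\sum_{a\le t<b}\nu_t$.

**Roots.** Cut the horizon, from left to right, into maximal intervals with $\nu(I)<|K|$. These are the $r$ roots. Every root $[a,b]$ except the last satisfies $\nu_a+\dots+\nu_b\ge|K|$. Hence $(r-1)|K|\le N(x)$.

**Children.** An interval $I=[a,b]$ is a leaf if $\nu(I)<1$. Otherwise, take the smallest $t\ge a$ such that $\nu([a,t+1])>\nu(I)/2$, and give $I$ the children $[a,t]$ and $[t+1,b]$. Each child $J$ satisfies $\nu(J)\le\nu(I)/2$, so the depth is at most $h$.

**Snapshots.** Give the interval $I$ the capacities $c_I(e)=\min_{t\in I}c_{et}$. Add a sink to the graph. For each commodity whose destination is constant on $I$, add an arc of capacity one from this destination to the sink.

The path-sequences of $x$ that are constant on $I$ define a flow from $O$ to the sink. This flow respects $c_I$ and has value at least $|K|-\nu(I)$. An integer maximum flow therefore gives a routable set $A_I$ with

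$$|A_I|\ge|K|-\nu(I).$$

If $J$ is a child of $I$, then $c_J\ge c_I$. We compute the maximum flow of $J$ by augmenting that of $I$ along simple paths. Such augmentations never reduce the flow on an arc entering the sink, so $A_J\supseteq A_I$. Consequently,

$$\delta(I,J)=|A_J\setminus A_I|\le\nu(I).$$

At a leaf $I$ we have $|A_I|>|K|-1$, so the snapshot is complete.

**Solution.** Apply Proposition 6, and use the paths of each leaf throughout its interval. The loads at step $t$ are at most $2c_{et}$. Intervals of equal depth are disjoint, and the internal ones have depth at most $h-1$ and two children each. The sum of the values $\delta(I,J)$ is thus at most $2hN(x)$, and

$$\mathbb E[N(\hat x)]\le N(x)+8h\cdot2hN(x).\qquad∎$$

### 5.2 The one time step method

*Proof of Proposition 3.* **One snapshot per event.** Let $v_0$ be step 0, routed by the initial paths. When step $t$ is revealed, remove the commodities that move and raise the capacities to $\max\{c_{e,t-1},c_{et}\}$. Then carry out the events of the step one at a time. Each event lowers a capacity by one unit or adds a commodity at its new destination, and we record a snapshot after each of them.

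These snapshots are routable, since they contain a subset of the commodities of step $t$ and have at least its capacities. We obtain $v_0,\dots,v_\Delta$ with $\delta(v_{j-1},v_j)\le1$. At the end of step $t$, the latest snapshot is complete, has the destinations of step $t$, and has capacities at most $c_{et}$. We use its paths at step $t$.

**Forest.** Make $v_j$ a root if $2^h$ divides $j$, and give it any routing if $j>0$. Otherwise, let $2^i$ be the largest power of two dividing $j$, and let $v_{j-2^i}$ be the parent of $v_j$. The depth of $v_j$ is the number of ones among the last $h$ binary digits of $j$, and $v_0,v_1,\dots$ is a preorder. By property 2 of Proposition 6, the paths can be computed online.

**Cost.** The triangle inequality gives $\delta(v_{j-2^i},v_j)\le2^i$. Each $i\in\{0,\dots,h-1\}$ occurs for at most $\Delta/2^i$ indices $j$, so these values sum to at most $h\Delta$. Moreover, $(r-1)|K|\le\Delta|K|/2^h\le\Delta$. Proposition 6 gives at most $(8h^2+1)\Delta$ expected path changes. ∎

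**The path-change ratio.** Lamothe et al. (2023) divide the number of path changes by its minimum when overflow is free. In a fixed network, this minimum is exactly $\Delta$. The expected ratio is thus at most $8h^2+1$. The same bound holds for $\sigma$ fixed origins with congestion $2\sigma$, by treating the origins separately.

No constant bound is possible, even offline. Dhulipala and Gowda (2026, Theorem 1) show that, for every fixed $b$, keeping the outdegrees at most $b$ in an $n$-node forest under edge insertions and deletions can require $\Omega_b(2^{\log^*n})$ edge reversals per update.

To encode their problem, join $O$ to each node $u$, and join $u$ to a new node $z_{\{u,v\}}$ for each $v\neq u$, all by unit arcs. Use $n$ commodities, with one sent to $z_{\{u,v\}}$ for each current edge $uv$ and the others sent to $O$. Every step is routable, since a forest has an orientation with outdegrees at most one. Paths of congestion $b$ define an orientation with outdegrees at most $b$, and every reversal is a path change.

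## 6. Limits of the rounding

All instances in this section have one origin and unit demands.

**Congestion below 2.** On unit capacities, congestion below 2 means that there is no overflow. The guarantee of Proposition 1 then fails completely.

**Proposition 7.** *For every $|K|\ge2$, there is an instance with two time steps, capacities in $\{0,1\}$ and no initial paths whose minimum number of path changes without overflow is $1$ for fractional solutions and $|K|$ for integer solutions. On instances of this form, it is NP-hard to distinguish an integer optimum of $1$ from an integer optimum of $|K|$.*

The proof is in Appendix B. The factor $|K|$ is tight under the hypotheses of Proposition 1. Indeed, cutting the horizon into maximal intervals with $\nu(I)<1$ creates at most $N(x)$ cuts, and Section 5.1 shows that each such interval can be routed with constant paths.

**Additive overflow.** Unlike the static theorem of Dinitz et al. (1999), our bounds multiply the fractional load. A standard set-cover example shows that a constant additive term alone cannot suffice in Proposition 2.

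**Proposition 8.** *For every integer $\beta\ge0$ and every even $|K|\ge2\beta+4$, there is a one-step instance with initial paths in which a fractional solution has no overflow and $2\beta+2$ path changes, while every integer solution with loads at most $c+\beta$ has more than $|K|/2$ path changes.*

*Proof.* For each $X\subset K$ of size $|K|/2$, create an arc $e_X$ of capacity $|K|/2-\beta-1$. The initial path of $k$ visits all arcs $e_X$ with $k\in X$ in a fixed order, using private unit arcs between them. Each commodity also has a private unit arc from $O$ to its destination.

Moving a fraction $(2\beta+2)/|K|$ of each commodity to this last arc removes all overflow. On the other hand, if a set $X$ of $|K|/2$ commodities keep their initial paths, then $e_X$ has overflow $\beta+1$. ∎

**Heterogeneous penalties.** Commodity-dependent penalties are easy to add to the formulation, but they change its integrality gap.

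**Proposition 9.** *For all integers $C,\rho\ge1$, there is an instance with commodity-dependent penalties in which every integer solution of congestion at most $C$ pays more than $\rho$ times the penalties of some fractional solution without overflow.*

The proof is in Appendix C.

## 7. Conclusion

Dynamic flows with few origins can be made unsplittable at constant congestion, with a loss in path changes that is polylogarithmic in the number of commodities. For one origin and unit demands, doubling the capacities brings the integrality gap from $|K|$ down to $O(\log^2|K|)$.

We do not know whether the factor $\log^2|K|$ is necessary. For the path-change ratio, the known lower bound is only $\Omega(2^{\log^*|K|})$. For rounding at congestion 2, we have no superconstant lower bound. It also remains open whether the online method can be made deterministic, and whether the coefficient of the load in Proposition 2 can be lowered to $1+\varepsilon$. Finally, the constants have not been optimized and the methods have not been tested experimentally.

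## Appendix A. Proof of the general rounding guarantee (Proposition 2)

We reduce the problem to Proposition 1. Write $q=1+\varepsilon$ and $N=N(x)$.

*Initial paths.* If $k$ has an initial path, let $\tau_k$ be the first step $t$ at which the path-sequences with $p_1=\dots=p_t=p^k_0$ have total weight below $1/2$. Set $\tau_k=|T|+1$ if there is no such step, and $\tau_k=1$ if $k$ has no initial path.

Before $\tau_k$, commodity $k$ keeps its initial path. This path is valid, and it loads each arc by at most twice the fractional load of $k$. A commodity with an initial path and $\tau_k\le|T|$ contributes more than $1/2$ to $N$, so there are at most $2N$ such commodities.

*Auxiliary instances.* For $j\ge0$, let

$$K_j=\{k:\ q^{-j-1}d_{\max}<d^k\le q^{-j}d_{\max}\}.$$

For each node $O$ and each nonempty $K_j$, build an instance with origin $O$ and the commodities $K_j$, now with unit demands. Call $k$ *active* in this instance at step $t$ if $t\ge\tau_k$ and $O^k_t=O$. Its destination is $D^k_t$ when it is active and $O$ otherwise.

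Replacing the paths of $x$ by the empty path at inactive steps gives a fractional solution $x^{O,j}$. Let $g^{O,j}_{et}$ be its loads, and take $\lceil g^{O,j}_{et}\rceil$ as capacities. Arcs that are not allowed at step $t$ receive capacity zero.

An auxiliary path-sequence of $k$ can change from step $t-1$ to step $t$ in only two cases. Either $t=\tau_k\ge2$, which concerns one instance, or the original sequence changes, which concerns at most two. Therefore

$$\sum_{O,j}N(x^{O,j})\le 2N+2N=4N.$$

*Solution.* Round each auxiliary instance by Proposition 1. At each step $t\ge\tau_k$, give $k$ its path in the unique instance where it is active.

Leaving the initial paths causes at most $2N$ changes. Changes of origin cause at most $N$, since they force a change in every path-sequence. All other changes occur inside an auxiliary solution. Hence

$$\mathbb E[N(\hat x)]\le3N+(16h^2+1)\,4N=(64h^2+7)N.$$

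*Loads.* Fix $e$ and $t$. Write $f_{et}(x)=f'+f''$, where $f'$ comes from the commodities with $t<\tau_k$. The definition of $K_j$ gives $\sum_{O,j}q^{-j}d_{\max}\,g^{O,j}_{et}\le qf''$. At most $\sigma$ nodes $O$ have active commodities at step $t$, so

$$f_{et}(\hat x)\le2f'+\sum_{O,j}2q^{-j}d_{\max}\lceil g^{O,j}_{et}\rceil\le2f'+2qf''+2\sigma d_{\max}\sum_{j\ge0}q^{-j}.$$

The last sum equals $1+1/\varepsilon$, which gives the stated bound. ∎

## Appendix B. Proof of the gap and hardness without overflow (Proposition 7)

As in Guruswami et al. (2003), we amplify the problem of two disjoint paths. Let $H$ be a directed graph with unit capacities and distinct terminals $a,b,a',b'$. Call $H$ *linked* if it has an $a$–$b$ path and an $a'$–$b'$ path that are arc-disjoint. Deciding this property is NP-complete (Fortune et al., 1980).

We may assume that $H$ has an $a$–$b$ path, and an integer flow with unit supplies at $a,a'$ and unit demands at $b,b'$. Both conditions are necessary for $H$ to be linked and can be tested in polynomial time.

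*Construction.* Take $m=|K|-1$ copies $H_1,\dots,H_m$ and an origin $O$.

- At step 1, the allowed arcs are those of the copies and the arcs $Oa_i$.
- At step 2, we also allow $Oa'_1$ and the arcs $b'_ia'_{i+1}$ for $i<m$.
- Commodity $i\in\{1,\dots,m\}$ has destination $b_i$ at both steps. Commodity $0$ has destination $O$ at step 1 and $b'_m$ at step 2.

Step 1 is routable. So is step 2, since the flows in the copies and one unit on every other arc form an integer flow meeting all demands. Commodity $0$ must change its path.

*If $H$ is linked.* Commodity $i$ keeps the $a$–$b$ path of $H_i$, and commodity $0$ follows the $a'$–$b'$ paths of all copies. There is one path change. The same construction gives a fractional solution with one path change whenever the two pairs can be routed fractionally in $H$.

*If $H$ is not linked.* Consider a routing of step 2. For $i<m$, the copies $H_{i+1},\dots,H_m$ contain $m-i+1$ destinations and are entered by exactly $m-i+1$ arcs. The arc $b'_ia'_{i+1}$ is therefore used by a commodity other than $i$. For $i=m$, commodity $0$ ends at $b'_m$. In all cases, a commodity other than $i$ reaches $b'_i$.

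Suppose that commodity $i$ keeps its path from step 1. It then uses $Oa_i$, followed by an $a_i$–$b_i$ path in $H_i$. The other commodity must enter $H_i$ at $a'_i$, which makes $H$ linked. This contradiction shows that all $|K|$ commodities change their paths, and proves the hardness claim.

*The integrality gap.* It remains to give a graph that is not linked but in which the two pairs can be routed fractionally. Take four node-disjoint arcs $e_{ij}$ with $i,j\in\{1,2\}$. Add connecting arcs to form the two rows $a\to e_{i1}\to e_{i2}\to b$ and the two columns $a'\to e_{1j}\to e_{2j}\to b'$.

Half a unit on each row and each column respects the capacities. By flow integrality, the two assumptions on $H$ hold as well. Every $a$–$b$ path contains both $e_{i1}$ and $e_{i2}$ for some $i$, and every $a'$–$b'$ path contains both $e_{1j}$ and $e_{2j}$ for some $j$. The two paths then share $e_{ij}$, so the graph is not linked. ∎

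## Appendix C. Proof of the gap for heterogeneous penalties (Proposition 9)

The instance enumerates over time all the moves of a load-balancing adversary, in the spirit of Azar et al. (1995) and Chuzhoy and Naor (2006).

*Construction.* Let $L=C+1$. Join $O$ by unit arcs to $L^L$ nodes, called relays. For $i=1,\dots,L$, create $L^{L-i}$ commodities of *level* $i$, each with its own destination. A *configuration* of a level gives its commodities pairwise disjoint sets of $L$ relays. Under a configuration, each destination is reached by unit arcs from the relays of its set only.

List all configurations of each level, with repetitions so that the lists have a common length $\Gamma$. Choose an integer $M>L\rho|K|\Gamma^L$. The time steps are the words

$$(m_1,\gamma_1,\dots,m_L,\gamma_L),\qquad 1\le m_i\le M,\quad 1\le\gamma_i\le\Gamma,$$

in lexicographic order. At such a step, level $i$ is in configuration $\gamma_i$. A path change at level $i$ costs $(M\Gamma)^{-i}$.

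*Fractional solution.* Spread each commodity evenly over its current relays. Each level loads an arc by at most $1/L$, so there is no overflow. The configuration of level $i$ changes fewer than $(M\Gamma)^i$ times, so the total penalty is at most $|K|$.

*Integer solutions.* Consider an integer solution of penalty at most $\rho|K|$. For $0\le i<L$, an *$i$-block* is the set of steps with a given prefix $(m_1,\gamma_1,\dots,m_i,\gamma_i,m_{i+1})$. Call it *quiet* if no commodity of level at most $i$ changes its path inside it. At most $\rho|K|(M\Gamma)^i$ of the $i$-blocks are not quiet.

Draw $m_1,\dots,m_L$ independently and uniformly, and choose the $\gamma_i$ one after the other. As long as the blocks met are quiet, we maintain a set of $L^{L-i}$ relays, each carrying a commodity of every level $1,\dots,i$ throughout the current $i$-block. For $i=0$, we take all the relays.

Given such a set, choose the first $\gamma_{i+1}$ that partitions it among the commodities of level $i+1$. If the next block is quiet, these commodities stay on $L^{L-i-1}$ distinct relays of the set, and these relays form the next set. Once a block is not quiet, set the remaining $\gamma_i$ to 1.

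Each $i$-block is met with probability at most $M^{-(i+1)}$. The probability of meeting a block that is not quiet is thus at most $L\rho|K|\Gamma^L/M<1$. For some draw, all blocks met are therefore quiet. At the resulting time step, the commodity of level $L$ joins a relay that already carries $L-1$ commodities. The congestion is then at least $L>C$. ∎
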